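# From non-dominated second-order cover inequalities to the convex hull of ordered knapsack systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Glover and Sherali characterized the non-dominated second-order cover inequalities of one 0–1 knapsack constraint accompanied by a cardinality bound, and generated them by implicit enumeration. We show that these inequalities encode the entire convex hull. We treat a feasible system of $m$ knapsack constraints in $n$ binary variables, at most $u$ of which may equal one, whose coefficients are nonnegative and nonincreasing in a common order. If the system has $M$ non-dominated inequalities, then the convex hull of its solutions is a projection of a network flow polytope with $O(n(u+M))$ arcs. One algorithm produces both the inequalities and the network in $O(mn(u+M))$ operations, with $O(mnu)$ operations between successive inequalities. Any linear objective can be optimized within the same total bound. When the hull is full-dimensional, we also determine which of the inequalities are facets. The results require only that the solution set be regular in the given order, and hence yield a polynomial algorithm for regular set multicovering.

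**Keywords** Integer programming · Knapsack cover inequalities · Dominance · Extended formulations · Regular 0–1 programs · Facets

**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

The cover inequalities of Balas [3], Hammer et al. [11], and Wolsey [20] replace a knapsack constraint by bounds on sums of variables. Glover and Sherali [10] strengthened them by taking a cardinality bound into account, and called the results *second-order cover* (SOC) *inequalities*. Their main theorem [10, Proposition 7] recognizes the non-dominated (ND) inequalities by two local tests, and underlies an implicit enumeration that lists them all. No bound on the effort of this enumeration is given there, and the list in general describes only a relaxation of the convex hull. In this paper, we extend the theorem to many knapsack constraints and show that the list can be generated, and turned into an exact description of the hull, at a cost linear in its length.

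Let $N=\{1,\ldots,n\}$, let $m\ge 1$ and $1\le u\le n$ be integers, and define

$$K=\Big\{x:\sum_{j\in N}a_{rj}x_j\ge b_r,\ r=1,\ldots,m\Big\},\tag{1}$$

$$S=\Big\{x:\sum_{j\in N}x_j\le u\Big\},\qquad X=\{x\text{ binary}:x\in K\cap S\}.\tag{2}$$

We assume that $X\neq\emptyset$. The case of principal interest is that of an *ordered* system, in which

$$a_{r1}\ge a_{r2}\ge\cdots\ge a_{rn}\ge 0,\qquad r=1,\ldots,m.\tag{3}$$

The set studied in [10], after the preprocessing performed there, is the case $m=1$. A lower bound on the sum of all variables is one more row of type (3). With $u=n$, complementing the variables gives the totally-ordered multiple knapsack sets of Del Pia et al. [9]. An SOC inequality is any inequality valid for $X$ of the form

$$\sum_{j\in J}x_j\ge p,\qquad J\subseteq N,\quad p\ge1\text{ integer}.\tag{4}$$

Let $M$ be the number of ND inequalities, which can be exponential in $n$. Under (3), or under the weaker Assumption R of Sect. 2, we prove the following.

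1. The two tests of [10] characterize non-dominance for every $m$. Moreover, each ND inequality cuts off a binary point of $S$ that all the others admit, and no description of $X$ within $S$ by inequalities (4) has fewer than $M$ rows.
2. The polytope $\operatorname{conv}(X)$ is a projection of the unit flow polytope of an acyclic network with $O(n(u+M))$ arcs.
3. The ND inequalities and the network can be generated in $O(mn(u+M))$ operations, with delay $O(mnu)$. For $m=1$, apart from the term $nu$, this is the effort needed just to write down the $M$ coefficient vectors.

Network formulations of knapsack polytopes are well known. That of Boyd [7] has pseudopolynomial size, and Behle [5] builds the decision diagram of a knapsack constraint in time governed by the size of the diagram. Pokutta and Van Vyve [16] show that no linear formulation of size polynomial in $n$ exists in general. Laurent and Sassano [12] determine when the minimal cover inequalities themselves describe the hull, and [9] gives a further special case of a complete description. Barth [4] converts a single 0–1 inequality into an equivalent set of cardinality constraints.

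The closest bounds that we know are those for regular set covering, due to Peled and Simeone [15] and to Bertolazzi and Sassano [6]. For $u=n$, these give optimization in time polynomial in $n$ and the number of *minimal covers*. That number is never below $M$ and can be exponentially larger. To our knowledge, no formulation or optimization bound polynomial in $n$ and $M$ has been given before, even for one knapsack constraint.

Our method views a solution as a path in a grid, and identifies the ND inequalities with the minimal pieces of path that no solution can contain. The network that avoids a given list of such pieces is the string-matching automaton of Aho and Corasick [2]. It was applied to minimal forbidden words by Crochemore et al. [8] and to forbidden paths by Villeneuve and Desaulniers [19], while Ahmed and Lubiw [1] treat forbidden paths that are discovered during a search. The passage from paths to a polyhedral description is also standard [13]. What we add is the identification itself, and a test by which the part of the network already built locates the remaining inequalities without any fruitless branching.

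Section 2 proves the dominance theorem, Sect. 3 constructs the network, and Sect. 4 gives the algorithm and the main result. Section 5 characterizes the SOC inequalities that are facets. Section 6 closes with an application to multicovering and a limit on extensions to higher-order systems.

## 2 Non-dominance for regular systems

We identify a binary vector with its support. Write $[i]=\{1,\ldots,i\}$, $NJ=N-J$, $x(J)=\sum_{j\in J}x_j$, and $a_r(J)=\sum_{j\in J}a_{rj}$. The sets $T\cup\{j\}$ and $T-\{j\}$ are written $T+j$ and $T-j$, and $T(t)$ denotes the set of the $\min\{t,|T|\}$ smallest indices in $T$. The following regularity assumption is in force throughout. Both (5a) and (5b) follow from (3).

**Assumption R** The set $X$ is nonempty, and every $T\in X$ satisfies

$$T+j\in X\quad\text{if } j\notin T\text{ and }|T|<u,\tag{5a}$$

$$T-j+i\in X\quad\text{if } j\in T,\ i\notin T,\text{ and } i<j.\tag{5b}$$

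We call these operations *additions* and *exchanges*. Let $W$ be the family of all subsets of $N$ that contain a member of $X$. Then $W$ is closed under exchanges and under unrestricted additions. A member of $X$ contained in $T$ can be enlarged within $T$ to $\min\{u,|T|\}$ elements and then exchanged into $T(u)$. Hence

$$T\in W\iff T(u)\in X.\tag{6}$$

Define $p(J)=\min\{x(J):x\in X\}$, so that $p(J)\le\min\{u,|J|\}$. The next fact is the analogue of [10, Proposition 1].

**Proposition 1** *For $J\subseteq N$ and an integer $c\ge0$, we have $p(J)\le c$ if and only if $J(c)\cup NJ\in W$.*

*Proof* Any member of $X$ contained in $J(c)\cup NJ$ has $x(J)\le c$. Conversely, given $x\in X$ with $x(J)\le c$, add all of $NJ$, add indices of $J$ until $\min\{c,|J|\}$ of them are present, and then exchange within $J$. □

Denote (4) by $(J,p)$. As in [10], $(J,p)$ *dominates* $(J',p')$ if it implies $(J',p')$ over the unit hypercube, that is, if

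$$p'\le p-|J-J'|.\tag{7}$$

This relation is a partial order. An SOC inequality is ND if no other SOC inequality dominates it. Thus every SOC inequality is dominated by an ND one, and an ND inequality has $p=p(J)$. For a given $J$, let $j_0=\max J$ and $j_0^+=\min NJ$.

**Proposition 2** *Let $p=p(J)\ge1$. Then $(J,p)$ is ND if and only if*

*(a) $p(J-j_0)=p-1$, and*

*(b) $NJ=\emptyset$ or $p(J+j_0^+)=p$.*

*In that case $[p]\subseteq J$, the point $T_J=([p-1]\cup NJ)(u)$ violates $(J,p)$, and every SOC inequality violated by $T_J$ is dominated by $(J,p)$.*

*Proof* If (a) fails, then $(J-j_0,p)$ is valid, and if (b) fails, then $(J+j_0^+,p+1)$ is valid. Either one dominates $(J,p)$.

Now suppose that (a) and (b) hold, and put $L=J(p-1)\cup NJ$. By Proposition 1, $L\notin W$. If we had $j_0^+\le p$, then $(J+j_0^+)(p)=J(p-1)+j_0^+$, and (b) with Proposition 1 would give $L\in W$. Hence $[p]\subseteq J$.

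By Proposition 1 again, (a) says that $L+j_0\in W$, and (b) says that $L+p-j_0^+\in W$ when $NJ\ne\emptyset$. Exchanges then yield

$$L+j\in W\quad\forall j\in J-[p-1],\qquad L+p-i\in W\quad\forall i\in NJ.\tag{8}$$

Let $T=L(u)=T_J$. Since $p\le u$, we have $T\cap J=[p-1]$, so $T$ violates $(J,p)$. Furthermore, $(L+j)(u)\subseteq T+j$, and $(L+p-i)(u)=T+p-i$ for $i\in T\cap NJ$. So (6) and (8) give

$$T+j\in W\quad\forall j\in J-[p-1],\qquad T+p-i\in W\quad\forall i\in T\cap NJ.\tag{9}$$

Let $(J',p')$ be an SOC inequality violated by $T$. It is satisfied by all the sets in (9). The first family, which is nonempty, shows that $J-[p-1]\subseteq J'$ and $|T\cap J'|=p'-1$. The second family then shows that $J'$ contains no index of $T\cap NJ$. Consequently,

$$p'-1=|[p-1]\cap J'|=p-1-|J-J'|,$$

and $(J,p)$ dominates $(J',p')$.

Finally, an SOC inequality that dominates $(J,p)$ is violated by $T$. It is therefore dominated by $(J,p)$, and so equals $(J,p)$. □

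**Corollary 1** *The set $X$ consists of the binary points of $S$ that satisfy the $M$ ND inequalities. Every system of inequalities (4) with this property has at least $M$ rows.*

*Proof* A binary point $T\in S-X$ lies outside $W$ by (6). Hence $x(N-T)\ge1$ is valid, and $T$ violates any ND inequality that dominates it.

In any system describing $X$, each point $T_J$ violates some row. Suppose that $T_{J_1}$ and $T_{J_2}$ violate the same row. By Proposition 2, this row is dominated by $(J_2,p_2)$, so $T_{J_1}$ violates $(J_2,p_2)$. Then $(J_1,p_1)$ dominates $(J_2,p_2)$, and the two ND inequalities coincide. □

The first paragraph of this proof also shows that the minimal covers, meaning the minimal sets $J$ with $p(J)\ge1$, describe $X$. Hence there are at least $M$ of them. For the constraint $x(N)\ge n/2$, with $n$ even and $u=n$, there are exponentially many, whereas $M=1$.

## 3 Obstructions and a network for the convex hull

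Consider the grid with nodes $(i,c)$, where $0\le i\le n$ and $0\le c\le\min\{i,u\}$. We call $i$ the *level* of the node. A *zero arc* leads from $(i-1,c)$ to $(i,c)$, and a *unit arc* with index $i$ leads from $(i-1,c)$ to $(i,c+1)$, whenever both ends are nodes. Each binary $x\in S$ corresponds to the path through the nodes $(i,x([i]))$, $i=0,\ldots,n$.

A *segment* is a directed path in the grid, possibly a single node, and its subpaths are its *pieces*. We write concatenation as juxtaposition. A segment is *live* if it is a piece of the path of some $x\in X$, and *dead* otherwise. For a segment $\sigma$ from $(k,c)$ to $(l,d)$, let $Z(\sigma)$ be the set of indices of its unit arcs, and put

$$J(\sigma)=[l]-Z(\sigma),\qquad E(l,d)=(N-[l])(u-d).$$

**Proposition 3** *For a segment $\sigma$ from $(k,c)$ to $(l,d)$, the following are equivalent:*

*(i) $\sigma$ is live;*

*(ii) $p(J(\sigma))\le c$;*

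*(iii) $[c]\cup Z(\sigma)\cup(N-[l])\in W$;*

*(iv) $[c]\cup Z(\sigma)\cup E(l,d)\in X$.*

*Proof* A point whose path contains $\sigma$ has $x(J(\sigma))=c$, so (i) implies (ii). Since $c\le k$, the $c$ smallest indices of $J(\sigma)$ form $[c]$, and (ii) implies (iii) by Proposition 1. By (6), (iii) implies (iv). The path of the point in (iv) contains $\sigma$, which gives (i). □

An *obstruction* is a dead segment, having at least one arc, that becomes live when its first arc is deleted and also when its last arc is deleted. By considering a shortest dead piece, we see that every dead segment contains a dead node or an obstruction.

**Proposition 4** *The map that sends an obstruction $\sigma$ starting at $(k,c)$ to $(J(\sigma),c+1)$ is a bijection onto the ND inequalities whose set $J$ is not of the form $[l]$.*

*Proof* Deleting an initial zero arc or a final unit arc does not change the set in Proposition 3(iii). Hence an obstruction begins with a unit arc and ends with a zero arc.

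Consider any segment $\sigma$ from $(k,c)$ to $(l,d)$ that begins and ends in this way, and let $J=J(\sigma)$. Then $j_0^+=k+1<l=j_0$, so $J$ is not an initial interval, and $(J,c+1)$ determines $\sigma$. Deleting the last arc replaces $J$ by $J-j_0$. Deleting the first arc replaces $J$ by $J+j_0^+$ and $c$ by $c+1$. By Proposition 3, $\sigma$ is therefore an obstruction if and only if

$$p(J)\ge c+1,\qquad p(J-j_0)\le c,\qquad p(J+j_0^+)\le c+1.$$

By Proposition 2, this holds if and only if $(J,c+1)$ is ND.

It remains to show that each ND inequality $(J,p)$ with $j_0^+<j_0$ comes from such a segment. Start at $(j_0^+-1,p-1)$, which is a node because $[p]\subseteq J$. Proceed to level $j_0$, using unit arcs exactly at the indices in $Z=[j_0]-J$. This path stays in the grid provided that $p-1+|Z|\le u$. If this bound failed, then $(L+j_0)(u)\subseteq[p-1]\cup Z\subseteq L$, where $L=[p-1]\cup NJ$. Then (6) and (8) would give $L\in W$, a contradiction. □

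A *state* is either a live node or a segment obtained from an obstruction by deleting one or more of its initial arcs. All states are live. There are at most $M$ obstructions, each with at most $n$ arcs, so the number of states is at most

$$(n+1)(u+1)+(n-1)M.\tag{10}$$

Observe that if $e$ is an arc and $e\tau$ is a state or an obstruction, then $\tau$ is a state. For a live segment $\rho$, let $h(\rho)$ be its longest initial piece that is a state. This exists because the first node of $\rho$ is a state.

**Proposition 5** *Let $\rho$ be live, and let $e$ be an arc entering its first node. Then $e\rho$ is live if and only if $e\,h(\rho)$ is live, and in that case $h(e\rho)=h(e\,h(\rho))$.*

*Proof* Consider an initial piece of $e\rho$ that is a node, a state, or an obstruction. Unless it is a node, it has the form $e\tau$, where $\tau$ is a state and an initial piece of $\rho$. In all cases it is thus an initial piece of $e\,h(\rho)$.

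If $e\rho$ is dead, it contains a dead node or an obstruction. This must be an initial piece because $\rho$ is live, and so $e\,h(\rho)$ is dead. The converse is immediate. The formula for $h$ follows from the first paragraph. □

Define a network $D$ whose vertices are the states. To distinguish its arcs from those of the grid, we call them *links*. For each state $\tau$ and each arc $e$ such that $e\tau$ is live, there is a link labelled $e$ from $\tau$ to

$$\delta(\tau,e)=h(e\tau).$$

At most two links leave each state. Each link lowers the level of the first node by one, so $D$ is acyclic. Its *sources* are the live nodes at level $n$. Its *sink* is $(0,0)$, the only state that starts at level 0.

**Proposition 6** *For each live $\rho$, reading the labels in reverse order gives a bijection between the paths in $D$ from $h(\rho)$ to the sink and the segments $\eta$ starting at $(0,0)$ for which $\eta\rho$ is live.*

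*Moreover, $x\in\operatorname{conv}(X)$ if and only if there is a nonnegative flow of total value one from the sources to the sink such that, for each $j$, $x_j$ is the total flow on the links labelled by unit arcs with index $j$.*

*Proof* By Proposition 5, the links leaving $h(\rho)$ are labelled by exactly those $e$ for which $e\rho$ is live, and they lead to $h(e\rho)$. The first assertion follows by induction on the level at which $\rho$ starts.

Taking $\rho$ to be a source shows that the source–sink paths correspond bijectively to the points of $X$. A unit flow in an acyclic network is a convex combination of such paths, and conversely. This proves the second assertion. □

*Example 1* Let $n\ge4$ and $u=n-1$, and consider the single constraint

$$(n-2)x_1+x_2+\cdots+x_n\ge n-2.$$

The inequalities $x_1+x_i+x_j\ge1$, $2\le i<j\le n$, describe $X$. Hence $M\le\binom{n-1}{2}$ and $D$ has $O(n^3)$ links. On the other hand, for each $Q\subseteq\{2,\ldots,n\}$ with $|Q|\ge2$, the configuration inequality (see [14])

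$$(|Q|-1)x_1+x(Q)\ge|Q|-1$$

is valid. It is tight at $\{1\}$, at $\{1,j\}$ for $j\in\{2,\ldots,n\}-Q$, and at $N-\{1,j\}$ for $j\in Q$. These are $n$ linearly independent points of $X$, and the inequality is slack at $\{1,j\}$ for $j\in Q$. Thus $D$ accounts for at least $2^{n-1}-n$ facets.

*Remark 1* Under Assumption R, the size of a network formulation cannot always be reduced to $M^{1-\varepsilon}n^{O(1)}$ for a fixed $\varepsilon>0$. Take $u=\lfloor n/2\rfloor$, and group the $u$-element sets by the sum of their indices. Some group $B$ has at least $2^n/n^{O(1)}$ members. Any nonempty subset of $B$, together with all $u$-element sets of smaller sum, satisfies Assumption R, and like every set of binary points it can be defined by linear inequalities. This gives $2^{|B|}-1$ sets, each with $M\le2^n$. There are only $2^{O(s\log(s+n))}$ networks with $s$ links, each link carrying at most one index. Hence one of these sets needs at least $2^n/n^{O(1)}$ links.

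## 4 Generating the ND inequalities and the network

We build the states backward from their last nodes. The difficulty is to decide whether a live segment can be extended backward to an obstruction that has not yet been found. Shortest path lengths in the completed part of $D$ settle this question.

For a live $\rho$ and a row $r$, define

$$\mu_r(\rho)=\min\{a_r(Z(\eta)):\eta\text{ starts at }(0,0)\text{ and }\eta\rho\text{ is live}\}.$$

By Proposition 6, $\mu_r(\rho)=\mu_r(h(\rho))$. The value at the sink is zero, and at any other state it is

$$\mu_r(\tau)=\min_e\{a_r(Z(e))+\mu_r(\delta(\tau,e))\},\tag{11}$$

where $e$ ranges over the labels of the links leaving $\tau$. If $\rho$ has at least one arc, let $\rho^-$ denote $\rho$ with its last arc deleted.

**Proposition 7** *Let $\rho$ be a live segment that has at least one arc and ends at $(l,d)$. Then $\rho$ is a state if and only if*

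$$\mu_r(\rho^-)+a_r(Z(\rho))+a_r(E(l,d))<b_r\quad\text{for some } r.\tag{12}$$

*Proof* Let $\eta$ run from $(0,0)$ to the first node of $\rho$. By Proposition 3(iv), $\eta\rho$ is dead exactly when $Z(\eta)\cup Z(\rho)\cup E(l,d)$ violates a row of (1). Hence (12) holds if and only if there is an $\eta$ for which $\eta\rho^-$ is live and $\eta\rho$ is dead.

Given such an $\eta$, let $\sigma$ be the shortest dead terminal piece of $\eta\rho$. It is longer than $\rho$, since $\rho$ is live. Deleting its first arc makes it live by the choice of $\sigma$, and deleting its last arc gives a piece of $\eta\rho^-$. Thus $\sigma$ is an obstruction and $\rho$ is a state.

Conversely, let $\rho$ be a proper terminal piece of an obstruction $\sigma$. Choose $x\in X$ whose path contains $\sigma^-$, and let $\eta$ be the part of this path that precedes $\rho^-$. Then $\eta\rho^-$ is live, while $\eta\rho$ contains $\sigma$ and is dead. □

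The routine below is applied to a state $\tau$. It carries the $m$ sums $a_r(Z(\tau))$ and, if $\tau$ has an arc, a pointer to the state $g(\tau)=h(\tau^-)$.

**Routine GROW($\tau$)**

Perform Steps 1–3 for each arc $e$ entering the first node of $\tau$, with $\rho=e\tau$. Then perform Step 4.

*Step 1* If $\tau$ is a node, check whether the tail of $e$ is live, and if so, let $g(\rho)$ be that tail. Otherwise, check whether a link labelled $e$ leaves $g(\tau)$, and if so, let $g(\rho)=\delta(g(\tau),e)$. If the check fails, pass to the next arc.

*Step 2* Test $\rho$ by Proposition 3(iv). If it is dead, output $(J(\rho),c+1)$, where $(k,c)$ is its first node, and pass to the next arc.

*Step 3* Test (12), using $\mu_r(\rho^-)=\mu_r(g(\rho))$. If (12) holds, create the state $\rho$, set $\delta(\tau,e)=\rho$, and call GROW($\rho$). Otherwise, set $\delta(\tau,e)=g(\rho)$.

*Step 4* Compute $\mu_r(\tau)$ for all $r$ by (11), or set these values to zero if $\tau$ is the sink.

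**Algorithm HULL**

*Initialization* Compute the sums $a_r([i])$ for all $r$ and $i$, and test every node by Proposition 3(iv). For each $l$, obtain $p([l])$ as the least $c$ for which $(l,c)$ is live. Output each $([l],p([l]))$ that passes the tests of Proposition 2.

*Main step* For $l=0,\ldots,n$ in turn, call GROW on every live node at level $l$.

We can now state the main result. An operation is an addition, subtraction, or comparison of numbers, or an elementary step on indices or pointers. All numbers that arise are obtained from sums of input data.

**Proposition 8 (Main theorem)** *Let $X$ be given by (1) and (2) and satisfy Assumption R, as every feasible ordered system does. Let $M$ be the number of its ND inequalities. Then Algorithm HULL outputs each ND inequality exactly once, and constructs a network $D$ with at most*

$$2(n+1)(u+1)+2(n-1)M$$

*links whose unit flow polytope projects onto $\operatorname{conv}(X)$. It uses $O(mn(u+M))$ operations and storage. At most $O(mnu)$ operations occur before the first output, between two successive outputs, or after the last.*

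*Proof* The size of $D$ and the projection property follow from (10) and Proposition 6. The Initialization outputs exactly the ND inequalities whose set $J$ has the form $[l]$.

We show by induction on $l$ that, once level $l$ has been processed, all states ending at levels up to $l$ have their correct links and values $\mu_r$, and all obstructions ending at these levels have been output once.

Consider a call on a state $\tau$ ending at level $l$. The states $g(\tau)$ and $g(\rho)$, when defined, end at lower levels, so their data are available. If $\tau$ is a node, then $\rho^-$ is the tail of $e$, and otherwise $\rho^-=e\tau^-$. By Proposition 5, Step 1 therefore decides whether $\rho^-$ is live, and if so, computes $h(\rho^-)$. There are three cases.

*Case (i): $\rho^-$ is dead.* Then $\rho$ is dead and is not an obstruction, so it gives neither a link nor an output.

*Case (ii): $\rho^-$ is live and $\rho$ is dead.* Since $\tau$ is live, $\rho$ is an obstruction, and Step 2 outputs its inequality.

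*Case (iii): $\rho$ is live.* By Proposition 7, Step 3 decides whether $\rho$ is a state. If it is, then $h(\rho)=\rho$, and otherwise $h(\rho)=h(\rho^-)$. So the link is correct.

When Step 4 is reached, the head of each link leaving $\tau$ either ends at a lower level or has been completed by a recursive call. Hence (11) is evaluated correctly. All proper terminal pieces of a state or an obstruction are states, so each state and each obstruction ending at level $l$ is reached exactly once. This completes the induction, and Proposition 4 shows that the output is as claimed.

The sets $[c]$ and $E(l,d)$ are intervals, so each test takes $O(m)$ operations using the stored sums. The Initialization thus takes $O(mnu)$ operations apart from output. A state is stored as its first arc and a pointer to the remainder. Each call of GROW takes $O(m)$ operations apart from recursion and output, and each output takes $O(n)$. The total now follows from (10).

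Finally, a state that is not a node is a terminal piece of an obstruction, so the call on it produces an output before it returns. Any such call that runs during an interval without output is therefore active at an output that bounds the interval. At most $n+1$ calls are active at one time, and there are $O(nu)$ calls on nodes in all. This gives the bound on the delay. □

**Corollary 2** *Under Assumption R, any linear function can be minimized over $X$, and $|X|$ can be computed, in $O(mn(u+M))$ operations. Once $D$ is available, each further objective requires $O(n(u+M))$ operations.*

*Proof* Find a shortest source–sink path in the acyclic network $D$, or count these paths. □

*Example 2* Consider Example 2 of [10], in which $u=3$ and

$$13x_1+12x_2+9x_3+7x_4+5x_5+4x_6+3x_7+2x_8+2x_9+2x_{10}\ge25.$$

The Initialization finds 22 live nodes and outputs $x_1+x_2\ge1$ and $x_1+x_2+x_3+x_4\ge2$. The other four ND inequalities correspond to the following obstructions, where 1 denotes a unit arc and 0 a zero arc.

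| Inequality | First node | Arcs |
|---|---|---|
| $x_1+x_3\ge1$ | $(1,0)$ | 10 |
| $x_1+x_2+x_3+x_5\ge2$ | $(3,1)$ | 10 |
| $x_1+x_4+x_5+x_6\ge1$ | $(1,0)$ | 11000 |
| $x_1+x_2+x_4+x_5+x_6+x_7\ge2$ | $(2,1)$ | 10000 |

These contribute ten more states, so a network on 32 states describes $\operatorname{conv}(X)$.

To illustrate (12), take the zero arc entering $(7,2)$. The lightest live path from $(0,0)$ to $(6,2)$ selects $\{1,3\}$ and has weight 22. Since $22+a_8=24<25$, this arc is a state, and growing it yields the last row of the table. For the zero arc entering $(8,2)$, the corresponding weight is 25. Hence (12) fails, and no obstruction ends at $(8,2)$.

The enumeration in [10] is driven by evaluations of $p(J)$. With several constraints, such evaluations alone cannot give a bound like that of Proposition 8.

**Proposition 9** *Consider a deterministic procedure that lists the ND inequalities of every feasible ordered system, and that learns about $X$, beyond $n$ and $u$, only by asking for values $p(J)$ or whether a point belongs to $X$. For $n=u=4q$, there is an ordered system with $m=2q$ and $M\le3q$ on which the procedure asks at least $2^q$ questions.*

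*Proof* Write $P_i=x([i])$, and consider the ordered system

$$P_{4i}\ge2i,\qquad P_{4i-3}+P_{4i-1}\ge4i-2,\qquad i=1,\ldots,q.\tag{13}$$

The first family implies $P_{4i-3}\ge2i-2$. Given this, the second row says that either $P_{4i-3}\ge2i-1$ or $x_{4i-2}=x_{4i-1}=1$. It can thus be replaced by

$$P_{4i-3}+x_{4i-2}\ge2i-1,\qquad P_{4i-3}+x_{4i-1}\ge2i-1.\tag{14}$$

By Corollary 1, $M\le3q$.

Let $y$ be one of the $2^q$ points of $X$ whose consecutive blocks of four entries are each 1001 or 0110. Put $t_i=4i-1$ in the former case and $t_i=4i-3$ in the latter. On $X$ we have $P_{4i}\ge2i$, $P_{4i-1}\ge2i-1$, and $P_{4i-3}\ge2i-2$. Using (14), we see that $y$ is the only point of $X$ attaining these bounds for all $P_{4i}$ and all $P_{t_i}$.

Thus $y$ is the unique minimizer over $X$ of $\sum_i(P_{4i}+P_{t_i})$, whose coefficients satisfy (3). It follows that $X-\{y\}$ is also given by an ordered system. By Corollary 1, it has a different list of ND inequalities, so the procedure must distinguish $X$ from each of these $2^q$ sets.

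A membership question does so only for the point asked about. A value $p(J)$ does so only if $y$ is the unique minimizer of $x(J)$ over $X$. Each question therefore excludes at most one $y$. □

## 5 Facets

Propositions 11 and 12 of [10] give sufficient conditions for an SOC inequality to be a facet when $m=1$ and $p\le2$. The following criterion is necessary and sufficient for all $m$ and $p$. It parallels the classical criteria for unit-coefficient facets without a cardinality bound [3,11,20].

**Proposition 10** *Let $\operatorname{conv}(X)$ be full-dimensional, and let $p=p(J)\ge1$. Then $(J,p)$ defines a facet if and only if it is ND and*

*(c) $|J|>p$ and $(J(p+1)-\{1\})\cup NJ\in W$, and*

*(d) $p<u$ and $J(p)\cup NJ(u-p-1)\in X$.*

*Proof* Let $F=\{x\in X:x(J)=p\}$, and suppose that $F$ spans a facet. The inequality is not a positive multiple of a variable bound or of the bound defining $S$. Hence each of the conditions $x_{j_0}=1$, $x_{j_0^+}=0$ (if $NJ\neq\emptyset$), $x_1=0$, and $x(N)<u$ holds at some point of $F$. The first two points give (a) and (b) of Proposition 2. Additions and exchanges applied to the last two give (c) and (d).

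Conversely, assume the stated conditions, and let $\pi x=\pi_0$ hold on $F$. We first note that

$$C\subseteq J,\ \ |C|=p,\ \ Q\subseteq NJ,\ \ C\cup Q\in W\quad\Longrightarrow\quad C\cup Q(u-p)\in F.\tag{15}$$

Indeed, a member of $X$ inside $C\cup Q$ must contain $C$, and additions and exchanges within $Q$ turn it into $C\cup Q(u-p)$.

Put $B=NJ(u-p)$. By (c), exchanges, and (15), we have $(J(p+1)-j)\cup B\in F$ for all $j\in J(p+1)$. By (8) and (15), we have $([p-1]+j)\cup B\in F$ for all $j\in J-[p-1]$. Comparing these points shows that $\pi$ is constant on $J$.

Again by (8) and (15), $F$ contains $[p]\cup B$ and $[p]\cup(NJ-i)(u-p)$ for each $i\in NJ$. If $|NJ|\le u-p$, these points give $\pi_i=0$ on $NJ$.

Otherwise, they give $\pi_i=\pi_{j'}$ for all $i\in B$, where $j'=\min(NJ-B)$. Let $B'=NJ(u-p-1)$. By (d) and (5a), $F$ contains $[p]\cup B'$ and $([p]\cup B')+i$ for each $i\in NJ-B'$. So $\pi$ vanishes on $NJ-B'$, which contains $j'$, and hence on all of $NJ$.

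In either case, $\pi x=\pi_0$ is a multiple of $x(J)=p$, and $F$ spans a facet. □

In Example 2, the inequality $x_1+x_2\ge1$ fails (d), because $a_1+a_3=22<25$. The other five inequalities satisfy (c) and (d), in agreement with [10].

## 6 Connections with set multicovering and higher-order cover inequalities

The algorithms of [6,15] for regular set covering examine the minimal feasible solutions, of which there are only polynomially many. This is no longer so when the right-hand sides exceed one, as the single row $x(N)\ge n/2$ shows. Our results remove the restriction on the right-hand sides, and also allow a cardinality bound.

**Corollary 3** *Suppose that all $a_{rj}\in\{0,1\}$, that the $b_r$ are arbitrary integers, and that Assumption R holds in the given order of the variables. Then $\operatorname{conv}(X)$ has a network formulation with $O(n(u+m))$ links. It can be constructed, and any linear function can be minimized over $X$, in $O(mn(u+m))$ operations.*

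*Proof* The rows with $b_r\ge1$ are inequalities (4) that describe $X$, so $M\le m$ by Corollary 1. Apply Proposition 8 and Corollary 2. □

The higher-order systems of [10, Sect. 7] and [18] also bound the sums over subsets of the variables. Unless P = NP, Corollary 3 does not extend to ordered systems with even one such bound.

**Proposition 11** *It is NP-hard to minimize a linear function over the binary solutions of an ordered system augmented by one bound $x(N_1)\le u_1$. This remains true when we are also given $O(n)$ inequalities (4) that, together with this bound, describe the solutions.*

*Proof* Let $H$ be a graph with $q$ edges and vertices $1,\ldots,s$. Take $n=u=4q+2s$ and $N_1=[4q]$, and impose (13) and $x(N_1)\le2q$. Then $P_{4q}=2q$. Put $Q_j=x(\{4q+1,\ldots,4q+j\})$, which consequently equals $P_{4q+j}-2q$, and define

$$\alpha_i=P_{4i-3}-(2i-2),\qquad\alpha_i'=P_{4i-1}-(2i-1),\qquad\beta_v=Q_{2v-1}-(v-1).$$

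Add the row $Q_{2v}\ge v$ for each vertex $v$. For the $i$th edge $\{v,w\}$, add $\alpha_i+\beta_v\ge1$ and $\alpha_i'+\beta_w\ge1$. Written in terms of the sums $P_j$ alone, all rows satisfy (3). Written in terms of the $Q_j$, and using (14), they become $O(n)$ inequalities (4).

By placing large weights on the sums $P_{4i}$ and $Q_{2v}$ in the objective, we may restrict attention to the solutions with $P_{4i}=2i$ and $Q_{2v}=v$ for all $i$ and $v$. On these solutions, $(\alpha,\alpha',\beta)$ ranges over exactly the binary vectors satisfying

$$\alpha_i+\alpha_i'\ge1,\qquad\alpha_i+\beta_v\ge1,\qquad\alpha_i'+\beta_w\ge1$$

for each edge. These are the vertex covers of the graph obtained by subdividing each edge of $H$ twice, as in Poljak [17].

For fixed $\beta$, the least value of $\alpha_i+\alpha_i'$ is one if $\beta$ covers edge $i$, and two otherwise. Hence the minimum of $\sum_i(\alpha_i+\alpha_i')+\sum_v\beta_v$ is $q$ plus the vertex cover number of $H$. □

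The storage used by Algorithm HULL grows with $M$. We leave open whether, for an arbitrary number of ordered constraints, polynomial delay can be achieved with storage polynomial in the size of the input.
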